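\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\Mb}{\overline{\mathfrak{M}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{{\rm var}}

\begin{document}

\title[A noncommutative Kolmogorov--Rogozin inequality]{A Kolmogorov--Rogozin inequality and a half--one law in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q(x;\lambda)=\sup_{c\in\mathbb{C}}\tau(\one_{[0,\lambda]}(|x-c|))$ be the concentration function of a measurable operator in a tracial noncommutative probability space $(\M,\tau)$. We show that if $x_1,\ldots,x_n$ are successively independent and $\lambda>0$, then
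$$Q(x_1+\cdots+x_n;\lambda)\leq \frac12+3\Big(\sum_{k=1}^n\big(1-Q(x_k;\lambda)\big)\Big)^{-1/30}.$$
No commutation, self-adjointness or moment condition is imposed. The term $1/2$ cannot be lowered, and the exponent $1/30$ cannot be replaced by its classical value $1/2$. We deduce a half--one law: either a series of successively independent operators converges almost uniformly after centering, or its partial sums $s_n$ satisfy $\limsup_n Q(s_n;\lambda)\leq 1/2$ for all $\lambda$. This extends the three series theorem, L\'evy's equivalence theorem and the necessary and sufficient condition for the weak law of large numbers to successively independent operators.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

A sum of many independent random variables must spread out. The standard quantitative form of this principle is the inequality of Kolmogorov and Rogozin \cite{K, R, Es}. Write $Q(X;\lambda)=\sup_c\mathbb{P}(|X-c|\leq\lambda)$. If $X_1,\ldots,X_n$ are independent, then
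\begin{align}\label{KR}
Q(X_1+\cdots+X_n;\lambda)\leq C\Big(\sum_{k=1}^n\big(1-Q(X_k;\lambda)\big)\Big)^{-1/2}
\end{align}
with an absolute constant $C$. Up to the constant, \eqref{KR} contains Erd\H{o}s' solution of the Littlewood--Offord problem \cite{Er}. Estimates of this kind lead to the necessity parts of the classical limit theorems, while maximal inequalities lead to the sufficiency parts.

We look for the counterpart of \eqref{KR} for operators. A noncommutative probability space is a von Neumann algebra $\M$ together with a normal faithful tracial state $\tau$. We write $\Mb$ for the $*$-algebra of measurable operators, which is complete in the measure topology \cite{N}, and we call its elements random variables. For $x\in\M$ we put $\var(x)=\tau(|x-\tau(x)|^2)$. A sequence $(y_n)$ in $\Mb$ converges almost uniformly to $y$ if for each $\epsilon>0$ there is a projection $e$ with $\tau(e^\perp)<\epsilon$ and $\|(y_n-y)e\|\to0$. This implies convergence in measure.

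For $A\subseteq\Mb$, let $W^*(A)$ be the smallest unital von Neumann subalgebra with which all members of $A$ are affiliated. Two subalgebras are independent if $\tau(ab)=\tau(a)\tau(b)$ for all $a$ in the first and $b$ in the second. A sequence $(x_k)$ is \emph{successively independent} if $W^*(x_k)$ and $W^*(x_1,\ldots,x_{k-1})$ are independent for every $k>1$; see \cite{BAT, J, JX}. Classically independent variables, free variables and anticommuting self-adjoint unitaries all have this property. Throughout, $s_0=0$ and $s_n=x_1+\cdots+x_n$.

The sufficiency parts of the classical theory have long been available in this generality. Batty \cite{BAT} proved Kolmogorov's maximal inequality and a sufficient condition for the convergence of a series. Weak laws of large numbers were given by {\L}uczak \cite{L} and by Lindsay and Pata \cite{LP}. In the converse direction, Talebi, Moslehian and Sadeghi \cite[Theorem 2.4]{TMS} considered bounded, centered, self-adjoint variables. They showed that Cuculescu's projection, on which all the partial sums are bounded by $\lambda$, has trace at most $2(\lambda+\max_k\|x_k\|)^2/\sum_k\var(x_k)$. They inferred that the variances of a norm convergent series are summable. Their Etemadi inequality, like the L\'evy and Ottaviani inequalities of \cite{SMT}, requires that each $s_k$ commute with $s_n$. For free variables, complete converses were obtained by Bercovici \cite{B} and by Bercovici and Zhong \cite{BZ} for series, and by Bercovici and Pata \cite{BP} for the weak law.

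The proofs for classical and for free variables rely on a convolution. Under successive independence there is none, because the distributions of $a$ and $b$ do not determine that of $a+b$. Moreover, \eqref{KR} is false: a sum of $n$ anticommuting self-adjoint unitaries has spectrum $\{-\sqrt n,\sqrt n\}$.

In this paper we show that this example is asymptotically the worst one. In Section 2 we bound the concentration function of a successively independent sum by $1/2$ plus a polynomially small term, and we give a product bound for its atoms. In Section 3 we derive the half--one law, the three series theorem and the criterion for the weak law. In Section 4 we construct variables with spectrum $\{-1,1\}$ for which the excess over $1/2$ is at least $n^{-0.499}$. Thus the classical rate fails as well. The best exponent lies between $1/30$ and $0.499$, and we do not determine it.

We shall use the generalized singular numbers $\mu_t(x)$, $0<t<1$; see \cite{FK}. If $\psi$ is a bounded Borel function, $u,v$ are contractions and $y\in\M$, then
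\begin{equation}\label{sing}
\begin{gathered}
\tau(\psi(|x|))=\int_0^1\psi(\mu_t(x))\,dt,\qquad \mu_t(uxv)\leq\mu_t(x)=\mu_t(x^*),\\
|\mu_t(x+y)-\mu_t(x)|\leq\|y\|.
\end{gathered}
\end{equation}
Suppose that $x,y\in\Mb$ satisfy $xe=ye$ for a projection $e$. Then $y$ is bounded by $t$ on $e\wedge\one_{[0,t]}(|x|)$, and symmetrically. So the distribution functions of $|x|$ and $|y|$ differ by at most $\tau(e^\perp)$, and
\begin{align}\label{rank}
|\tau(\psi(|x|))-\tau(\psi(|y|))|\leq\tau(e^\perp)\quad\text{for monotone }\psi:[0,\infty)\to[0,1].
\end{align}

The \emph{concentration function} and the \emph{dispersion} of $x\in\Mb$ are
\begin{align*}
Q(x;\lambda)&=\sup_{c\in\mathbb{C}}\tau\big(\one_{[0,\lambda]}(|x-c|)\big)&&(\lambda\geq0),\\
D(x;\lambda)&=\inf_{c\in\mathbb{C}}\tau\Big(\frac{|x-c|^2}{\lambda^2+|x-c|^2}\Big)&&(\lambda>0).
\end{align*}
The latter plays the role of the censored variance in Esseen's form of \eqref{KR}; see \cite{Es}.

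\begin{lemma}\label{lemD}
Let $x\in\Mb$ and $\lambda>0$.
\begin{itemize}
\item[(i)] The infimum defining $D(x;\lambda)$ is attained, and $2D(x;\lambda)\geq1-Q(x;\lambda)$.
\item[(ii)] $D(x;\lambda)$ is non-increasing and $\lambda^2D(x;\lambda)$ is non-decreasing in $\lambda$.
\item[(iii)] $\lim_{\lambda\to0}D(x;\lambda)=1-Q(x;0)$.
\item[(iv)] If $x\in\M$ and $\tau(x)=0$, then $D(x;\lambda)\geq\var(x)/(\lambda^2+2\|x\|^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $d(c,\lambda)<1$ be the trace in the definition of $D$. By \eqref{sing} it is continuous in $c$. It tends to $1$ as $|c|\to\infty$; this is clear for bounded $x$ and follows from \eqref{rank} in general. Hence it has a minimizer $c_\lambda$. The rest of (i) and (ii) follows by functional calculus.

The limit $\ell$ in (iii) is at most $1-Q(x;0)$, so we may assume $\ell<1$. We have $d(c_\lambda,\lambda_0)\leq\ell$ whenever $\lambda\leq\lambda_0$. Thus $c_\lambda$ has a limit point $c$ as $\lambda\to0$, and $d(c,\lambda_0)\leq\ell$ for all $\lambda_0$. Letting $\lambda_0\to0$ gives $1-Q(x;0)\leq\ell$.

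For (iv), note that $d(c,\lambda)\geq(\var(x)+|c|^2)/(\lambda^2+2\|x\|^2+2|c|^2)$ and $\var(x)\leq\|x\|^2$.
\end{proof}

\section{Noncommutative Kolmogorov--Rogozin inequality}

We shall follow a smoothed version of $2Q-1$ along the partial sums. Let $F$ be the convex, non-increasing $C^1$ function
\begin{align*}
F(t)=\begin{cases}1-2t,& t\leq\frac14,\\ 2\left(\frac34-t\right)^2,&\frac14\leq t\leq\frac34,\\ 0,&t\geq\frac34.\end{cases}
\end{align*}
Put $f=2F-1$ and $G(t)=\int_0^1F(ut)\,du$, and define
\begin{align*}
H(x;r)=\sup_{c\in\mathbb{C}}\tau\big(f(|x-c|^2/r)\big)\qquad(x\in\Mb,\ r>0).
\end{align*}
Then $H(x;r)\leq1$, and $H(x;r)$ is non-decreasing in $r$. We first collect the scalar inequalities that will be needed.

\begin{lemma}\label{scalar}
Let $\Lambda(u)=\min\{2,|1-2u|^{-1}\}$ for $0\leq u\leq1$, and let
\begin{align*}
h(t)=(1-t)F'(t)+\tfrac12\big(1+\Lambda(\min\{t,1\})^2\big)\big(1+\min\{t,t^{-1}\}\big)^2\qquad(t\geq0).
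\end{align*}
Then for $0\leq u\leq1$, $v\in\mathbb{R}$ and $t\geq0$,
\begin{align}
F(v)&\leq F(u)+F'(u)(v-u)+\Lambda(u)(v-u)^2,\label{sc1}\\
h(t)-1+2F(t)&\leq20\,(G(t)-F(t)),\label{sc2}\\
(1+4t)^{-1}&\leq G(t).\label{sc3}
\end{align}
\end{lemma}
\begin{proof}
Since $F'$ is $4$-Lipschitz, \eqref{sc1} holds when $\frac14\leq u\leq\frac34$. For $u>\frac34$ it reads $F(v)\leq(u-v)^2/(2u-1)$. This is trivial for $v\geq\frac34$. For $v\leq\frac14$ it is the arithmetic-geometric mean inequality for $u-\frac12$ and $\frac12-v$. It then holds on $[\frac14,\frac34]$, where $F(v)/(u-v)^2$ is non-increasing. The case $u<\frac14$ follows from the identity $F(v)-(1-2v)=F(1-v)$.

The two functions in \eqref{sc2} are as follows.
\begin{align*}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
t&h-1+2F&G-F\\ \hline
{[0,\frac14]}&\frac12(1+t)^2+\frac12\big(\frac{1+t}{1-2t}\big)^2-1-2t&t\\
{[\frac14,\frac34]}&\frac52(1+t)^2+t-\frac74&\frac32t-\frac43t^2-\frac1{96t}\\
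{[\frac34,1]}&\frac12(1+t)^2+\frac12\big(\frac{1+t}{2t-1}\big)^2-1&\frac{13}{48t}\\
{[1,\infty)}&\frac2t+\frac1{t^2}&\frac{13}{48t}
\end{array}
\end{align*}
The last row is immediate. On each of the other three intervals $h-1+2F$ is convex, and its values at $0,\frac14,\frac34,1$ are $0,\frac{77}{32},\frac{213}{32},3$. The function $20(G-F)$ is concave on each of the first two intervals, and its values at $0,\frac14,\frac34$ are $0,5,\frac{65}9$. On the third interval it lies above its tangent at $\frac34$, which equals $\frac{130}{27}$ at $1$. Comparing the endpoint values proves \eqref{sc2}.

Finally, $F(t)\geq(1-2t)_+$ gives $G(t)\geq1-t$ for $t\leq\frac12$ and $G(t)\geq1/(4t)$ for $t\geq\frac12$. This implies \eqref{sc3}.
\end{proof}

The next lemma provides the appropriate centering of a summand. For self-adjoint operators it is a constrained version of the conformal barycenter of Douady and Earle \cite{DE}. Let us call $b\in\M$ \emph{balanced} if $\tau\big(b(1+b^*b)^{-1}\big)=0$, and write
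\[\varphi(b)=\tau\big(|b|^2(1+|b|^2)^{-1}\big).\]

\begin{lemma}\label{center}
Let $x\in\M$ and $r>0$. There are $c_0\in\mathbb{C}$ and $r_0\geq r$ such that $b=(x-c_0)/\sqrt{r_0}$ is balanced, $\varphi(b)\leq\frac12$, and either $r_0=r$ or $\varphi(b)=\frac12$.
\end{lemma}
\begin{proof}
On $\mathbb{C}\times[r,\infty)$ consider the smooth function
\begin{align*}
\Phi(c,u)=\tau\big(\log(u+|x-c|^2)\big)-\tfrac12\log u\geq\tfrac12\log\big(u+(|c|-\|x\|)_+^2\big).
\end{align*}
It tends to infinity at infinity, so it attains its minimum at some $(c_0,r_0)$. The vanishing of the gradient in $c$ says that $\tau\big((x-c_0)(r_0+|x-c_0|^2)^{-1}\big)=0$. The derivative in $u$ equals $(\frac12-\varphi(b))/r_0$. It is nonnegative, and it vanishes if $r_0>r$.
\end{proof}

The following lemma is the main step. Its first inequality comes from pairing two graph projections, in the spirit of the estimate $\tau(p\wedge q)\leq\tau(pq)$ of \cite[Lemma 3.1]{TMS}. That inequality has a loss even when $b=0$, so it cannot be iterated over many small summands. The second inequality is exact when $b=0$, and its coefficients still add up to $1-2\varphi$.

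\begin{lemma}\label{step}
Let $a,b\in\M$ belong to independent von Neumann subalgebras. Suppose that $b$ is balanced, and put $\varphi=\varphi(b)$. Then
\begin{align}
\tau\big(f(|a+b|^2)\big)&\leq(1-2\varphi)\,\tau\big(2(1+|a|^2)^{-1}-1\big),\label{big}\\
\tau\big(f(|a+b|^2)\big)&\leq(1-22\varphi)\,\tau\big(f(|a|^2)\big)+20\varphi\int_0^1\tau\big(f(u|a|^2)\big)\,du.\label{small}
\end{align}
\end{lemma}
\begin{proof}
Set $m=aa^*$, $A=(1+m)^{-1}$ and $B=(1+b^*b)^{-1}$. Note that $m$ and $|a|^2$ have the same distribution. Consider
\begin{align*}
V=(V_1,V_2)=\big(A^{1/2}a,\ A^{1/2}\big),\qquad
P=\begin{pmatrix}B&Bb^*\\ bB&bBb^*\end{pmatrix},\qquad
P_0=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\end{align*}
Here $VV^*=1$, and $P$ is the projection onto the graph of $b$. Hence
\[z:=VPV^*=A^{1/2}(a+b)B(a+b)^*A^{1/2}\]
satisfies $0\leq z\leq1$. Put $w=V(P-P_0)V^*=z-(1-A)$. We have
\[(P-P_0)^2=P+P_0-PP_0-P_0P={\rm diag}(1-B,\,bBb^*).\]
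Since $b$ is balanced, applying $\tau$ entrywise to $P-P_0$ and to $(P-P_0)^2$ gives ${\rm diag}(-\varphi,\varphi)$ and ${\rm diag}(\varphi,\varphi)$, respectively. If $k\in W^*(a)$ and $X\in M_2(W^*(b))$, then independence yields
\[\tau(kVXV^*)=\sum_{i,j}\tau(V_j^*kV_i)\,\tau(X_{ij}).\]
Moreover, $w^2\leq V(P-P_0)^2V^*$ because $V^*V\leq1$. Therefore, for $k\in W^*(a)$,
\begin{align}
\tau(kw)&=\varphi\,\tau\big(k(2A-1)\big),\label{mom1}\\
\tau(kw^2)&\leq\varphi\,\tau(k)\qquad(k\geq0).\label{mom2}
\end{align}

The operators $A^{1/2}$ and $B^{1/2}$ are contractions, $F$ is non-increasing, and $F(t)\leq1-t$ on $[0,1]$. So \eqref{sing} and \eqref{mom1} give
\[\tau\big(F(|a+b|^2)\big)\leq\tau(F(z))\leq1-\tau(z)=\tau(A)-\varphi\,\tau(2A-1),\]
which is \eqref{big}.

To prove \eqref{small}, we replace $A^{1/2}$ by a contraction that leaves the small singular values of $a$ unchanged. By functional calculus, define
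\begin{align*}
L=\max\{1,m\}^{-1/2},\qquad g=L(1+m)^{1/2},\qquad y_0=g(1-A)g=\min\{m,1\}.
\end{align*}
Then $g^2=1+\min\{m,m^{-1}\}$ and $F(y_0)=F(m)$. Let
\[y=gzg=L(a+b)B(a+b)^*L=y_0+gwg.\]
Again by \eqref{sing}, we have $\tau(F(|a+b|^2))\leq\tau(F(y))$.

We now use the argument behind Klein's trace inequality. Left multiplication by $y_0$ and right multiplication by $y$ are commuting self-adjoint operators on $L_2(\M)$. Their joint spectral measure $\nu$ at the vector $1$ satisfies $\tau(\psi_1(y_0)\psi_2(y))=\int\psi_1(u)\psi_2(v)\,d\nu(u,v)$; cf.\ \cite{Co}. Integrating \eqref{sc1} with respect to $\nu$, we get
\begin{align*}
\tau(F(y))\leq\tau(F(m))+\tau\big(F'(y_0)\,gwg\big)+\tau\big(\Lambda(y_0)(gwg)^2\big).
\end{align*}
On the support of $F'(y_0)$ we have $y_0=m$ and $g^2(2A-1)=1-m$. So by \eqref{mom1} the second term equals $\varphi\,\tau((1-m)F'(m))$. For the third term,
\begin{align*}
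\tau\big(\Lambda(y_0)g^2w\,g^2w\big)&\leq\|\Lambda(y_0)g^2w\|_2\,\|g^2w\|_2\\
&\leq\tfrac12\tau\big((1+\Lambda(y_0)^2)g^4w^2\big)\\
&\leq\tfrac12\varphi\,\tau\big((1+\Lambda(y_0)^2)g^4\big)\qquad(\text{by \eqref{mom2}}).
\end{align*}
Consequently, by \eqref{sc2},
\begin{align*}
\tau\big(F(|a+b|^2)\big)&\leq\tau(F(m))+\varphi\,\tau(h(m))\\
&\leq\varphi+(1-22\varphi)\,\tau(F(m))+20\varphi\,\tau(G(m)).
\end{align*}
Multiplying by $2$ and subtracting $1$ gives \eqref{small}.
\end{proof}

\begin{theorem}[Noncommutative Kolmogorov--Rogozin inequality]\label{main}
Let $x_1,\ldots,x_n$ be successively independent random variables in $\Mb$. Let $\lambda>0$ and $\Delta=1+\sum_{k=1}^nD(x_k;\lambda)$. Then
\begin{align}\label{mainQ}
Q(s_n;\lambda)\leq\frac12+\frac52\,\Delta^{-1/30}
\end{align}
and
\begin{align}\label{mainH}
H(s_n;\lambda^2)\leq\Delta^{-1/29}.
\end{align}
\end{theorem}
\begin{proof}
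The truncations $x_k\one_{[0,N]}(|x_k|)$ are successively independent. By \eqref{rank}, the values of $Q$, $D$ and $H$ at these operators and at their sum converge to the corresponding values at $x_k$ and $s_n$ as $N\to\infty$. Thus we may assume that $x_k\in\M$. By scaling we may take $\lambda=1$.

Set $\alpha=1/29$ and $\Delta_k=1+\sum_{j\leq k}D(x_j;1)$. We prove by induction on $k$ that
\begin{align}\label{ind}
H(s_k;r)\leq(r/\Delta_k)^\alpha\qquad\text{for all }r\geq1.
\end{align}
This is trivial if $r\geq\Delta_k$, and in particular if $k=0$. Let $k\geq1$ and $1\leq r<\Delta_k$. Apply Lemma \ref{center} to $x_k$ and $r$, obtaining $c_0$, $r_0$, $b$ and $\varphi=\varphi(b)$. For any $c\in\mathbb{C}$ we can use Lemma \ref{step} with
\[a=(s_{k-1}+c_0-c)/\sqrt{r_0},\qquad a+b=(s_k-c)/\sqrt{r_0}.\]
If $\varphi=\frac12$, then \eqref{big} shows that $H(s_k;r)\leq H(s_k;r_0)\leq0$, and we are done. So assume that $\varphi<\frac12$, whence $r_0=r$. By Lemma \ref{lemD}(ii),
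\begin{align}\label{philow}
\varphi\geq D(x_k;\sqrt r)\geq\frac{D(x_k;1)}{r}\geq1-\frac{\Delta_{k-1}}{\Delta_k}.
\end{align}
Put $\eta=(r/\Delta_{k-1})^\alpha$. The induction hypothesis gives
\[\tau\big(f(u|a|^2)\big)\leq H(s_{k-1};r/u)\leq u^{-\alpha}\eta\qquad(0<u\leq1),\]
and $\int_0^1u^{-\alpha}du=\frac{29}{28}$. If $\varphi\leq\frac1{22}$, both coefficients in \eqref{small} are nonnegative, so
\[H(s_k;r)\leq\Big(1-22\varphi+20\cdot\frac{29}{28}\,\varphi\Big)\eta=\Big(1-\frac97\varphi\Big)\eta\leq\Big(1-\frac\varphi{10}\Big)\eta.\]
If $\varphi>\frac1{22}$, we use \eqref{big}. By \eqref{sc3} we have $2(1+t)^{-1}-1\leq\int_0^1f(ut/4)\,du$, so
\[H(s_k;r)\leq(1-2\varphi)\,\frac{29}{28}\,4^{\alpha}\eta\leq1.09\,(1-2\varphi)\,\eta\leq\Big(1-\frac\varphi{10}\Big)\eta.\]
By concavity, $(1-\varphi)^\alpha\geq1-\varphi/10$ on $[0,\frac12]$, because $2^{-\alpha}>0.95$. Hence in both cases \eqref{philow} yields
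\[H(s_k;r)\leq(\Delta_{k-1}/\Delta_k)^\alpha\eta=(r/\Delta_k)^\alpha.\]
This proves \eqref{ind}, and \eqref{mainH} is the case $r=1$.

Finally, $\one_{[0,1]}(t)\leq F(t/r)+2/r$ for $t\geq0$. Therefore
\[Q(s_n;1)\leq\frac12+\frac12\Big(\frac r\Delta\Big)^\alpha+\frac2r\qquad(r\geq1).\]
The choice $r=\Delta^{1/30}$ gives \eqref{mainQ}.
\end{proof}

Combining \eqref{mainQ} with Lemma \ref{lemD}, we obtain two more familiar forms. The first one, with all $\lambda_k=\lambda$, is the inequality in the abstract. The second is an analogue of \cite[Theorem 2.4]{TMS} that involves only the last partial sum.

\begin{corollary}\label{forms}
Let $x_1,\ldots,x_n\in\Mb$ be successively independent, and let $0<\lambda_k\leq\lambda$. Then
\[Q(s_n;\lambda)\leq\frac12+3\left(\frac{\lambda^2}{\sum_{k=1}^n\lambda_k^2\,(1-Q(x_k;\lambda_k))}\right)^{1/30}.\]
If moreover $x_k\in\M$ and $\tau(x_k)=0$ for all $k$, then
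\[Q(s_n;\lambda)\leq\frac12+\frac52\left(\frac{\lambda^2+2\max_{k}\|x_k\|^2}{\sum_{k=1}^n\var(x_k)}\right)^{1/30}.\]
\end{corollary}

\begin{remark}\label{fermi}
The term $1/2$ is optimal. Let $\gamma_1,\gamma_2,\ldots$ be the anticommuting self-adjoint unitaries that generate the Clifford algebra, with its usual trace. The products $\gamma_{i_1}\cdots\gamma_{i_l}$ with $i_1<\cdots<i_l$ are orthonormal. Hence any two disjoint subfamilies generate independent algebras. The sum $s_n=\gamma_1+\cdots+\gamma_n$ satisfies $s_n^2=n$ and $\tau(s_n)=0$, so $Q(s_n;\lambda)=1/2$ for $0\leq\lambda<\sqrt n$. A similar factor $2$ separates the commutative and noncommutative ranks of a space of matrices \cite{FR}.
\end{remark}

At $\lambda=0$ the excess over $1/2$ is submultiplicative. For free self-adjoint variables the atoms of a sum are known exactly \cite{BV}; the following bound needs only successive independence.

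\begin{theorem}[Atoms of a sum]\label{atoms}
If $x_1,\ldots,x_n\in\Mb$ are successively independent, then
\[Q(s_n;0)\leq\frac12+\frac12\prod_{k=1}^n\big(2Q(x_k;0)-1\big)_+.\]
\end{theorem}
\begin{proof}
As before, we may assume that $x_k\in\M$. Let $r>0$, and take $a$, $b$ and $\varphi$ as in the proof of Theorem \ref{main}. Either $H(s_k;r)\leq0$, or $r_0=r$. In the latter case $0\leq1-2\varphi\leq1-2D(x_k;\sqrt r)$, and the trace on the right of \eqref{big} is at most $1-2D(s_{k-1};\sqrt r)$. So in both cases
\[2Q(s_k;0)-1\leq H(s_k;r)\leq\big(1-2D(x_k;\sqrt r)\big)_+\big(1-2D(s_{k-1};\sqrt r)\big)_+.\]
Let $r\to0$, apply Lemma \ref{lemD}(iii), and use induction on $k$.
\end{proof}

For $n=2$, equality holds when $x_1$ and $-x_2$ are commuting independent projections of trace at most $1/2$.

\section{Noncommutative three series theorem}

We now combine Theorem \ref{main} with the known sufficient condition for convergence. The following lemma is essentially due to Batty \cite{BAT}; see also \cite{J}. We derive it from Cuculescu's inequality \cite{C}: if $(m_k)$ is a positive martingale and $t>0$, then there is a projection $e$ such that $\tau(e^\perp)\leq\tau(m_1)/t$ and $em_ke\leq t$ for all $k$.

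\begin{lemma}\label{batty}
Let $(x_k)$ be a finite or infinite successively independent sequence in $\Mb$. Let $c_k\in\mathbb{C}$, and let $q_k\in W^*(x_k)$ be projections such that $y_k=(x_k-c_k)q_k^\perp$ is bounded. Put $t_n=\sum_{k\leq n}(x_k-c_k-\tau(y_k))$. Then for each $\lambda>0$ there is a projection $e$ such that
\[\sup_n\|t_ne\|\leq\lambda\qquad\text{and}\qquad\tau(e^\perp)\leq\sum_k\big(\lambda^{-2}\var(y_k)+\tau(q_k)\big).\]
If the sequence is infinite and the last sum is finite, then $(t_n)$ converges almost uniformly.
\end{lemma}
\begin{proof}
We may assume that the sum is finite. Put $u_n=\sum_{k\leq n}(y_k-\tau(y_k))$. By independence, $|u_n|^2+\sum_{k>n}\var(y_k)$ is a positive martingale with respect to the algebras $W^*(x_1,\ldots,x_n)$. So there is a projection $e_0$ with $\sup_n\|u_ne_0\|\leq\lambda$ and $\tau(e_0^\perp)\leq\lambda^{-2}\sum_k\var(y_k)$. The projection $e=e_0\wedge\bigwedge_kq_k^\perp$ satisfies $t_ne=u_ne$ and has the required properties.

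Choose $n_1<n_2<\cdots$ with $\sum_{k>n_j}(\var(y_k)+\tau(q_k))\leq8^{-j}$. The first part, applied to the tails, gives projections $e_j$ with $\tau(e_j^\perp)\leq2^{-j}$ and $\|(t_n-t_{n_j})e_j\|\leq2^{-j}$ for $n\geq n_j$. Hence $(t_n)$ converges in measure to some $t$, and $\|(t_n-t)e_j\|\leq2^{1-j}$ for $n\geq n_j$. The projections $\bigwedge_{j\geq i}e_j$ show that the convergence is almost uniform.
\end{proof}

The next result replaces the additivity of the variance when no moments exist. It also controls all centered partial sums by the last one.

\begin{theorem}\label{twosided}
Let $x_1,\ldots,x_n\in\Mb$ be successively independent, and let $\lambda>0$. Then
\begin{align}\label{two}
\frac1{300}\min\Big\{1,\sum_{k=1}^nD(x_k;\lambda)\Big\}\leq D(s_n;\lambda)\leq2\sum_{k=1}^nD(x_k;\lambda).
\end{align}
Moreover, there are $a_1,\ldots,a_n\in\mathbb{C}$ and a projection $e$ such that
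\[\max_{1\leq k\leq n}\|(s_k-a_k)e\|\leq\lambda\qquad\text{and}\qquad\tau(e^\perp)\leq600\,D(s_n;\lambda).\]
\end{theorem}
\begin{proof}
Write $\sigma=\sum_kD(x_k;\lambda)$. Since $1-F(t)\leq\min\{2t,1\}\leq3t/(1+t)$ for $t\geq 0$, we have $H(s_n;\lambda^2)\geq1-6D(s_n;\lambda)$. By \eqref{mainH} and concavity,
\[6D(s_n;\lambda)\geq1-(1+\sigma)^{-1/29}\geq(1-2^{-1/29})\min\{1,\sigma\}\geq\tfrac1{50}\min\{1,\sigma\}.\]
Next, let $c_k$ attain $D(x_k;\lambda)$ and put $q_k=\one_{(\lambda,\infty)}(|x_k-c_k|)$. In the notation of Lemma \ref{batty},
\begin{align}\label{trunc}
\lambda^{-2}\var(y_k)+\tau(q_k)\leq\tau\big(\min\{1,\lambda^{-2}|x_k-c_k|^2\}\big)\leq2D(x_k;\lambda).
\end{align}
As $t_n$ and $u_n$ agree on $\bigwedge_kq_k^\perp$, inequality \eqref{rank} gives
\[D(s_n;\lambda)\leq\lambda^{-2}\tau(|u_n|^2)+\sum_k\tau(q_k)\leq2\sigma.\]
Finally, the projection of Lemma \ref{batty} satisfies $\tau(e^\perp)\leq\min\{1,2\sigma\}\leq600\,D(s_n;\lambda)$.
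\end{proof}

For classical variables, either a series converges almost surely after centering or the concentration functions of its partial sums tend to zero. The operator version reads as follows. By Remark \ref{fermi}, its constant $1/2$ is optimal.

\begin{theorem}[Half--one law]\label{half}
Let $(x_k)_{k\geq1}$ be successively independent in $\Mb$.
\begin{itemize}
\item[(i)] If $\sum_kD(x_k;1)<\infty$, then $(s_n-a_n)$ converges almost uniformly for suitable $a_n\in\mathbb{C}$. In particular, $\lim_{\lambda\to\infty}\inf_nQ(s_n;\lambda)=1$.
\item[(ii)] If $\sum_kD(x_k;1)=\infty$, then $\limsup_nQ(s_n;\lambda)\leq\frac12$ for every $\lambda>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{batty} and \eqref{trunc}, since a sequence that converges in measure is bounded in measure. In (ii), Lemma \ref{lemD}(ii) gives $\sum_kD(x_k;\lambda)=\infty$ for every $\lambda$, and \eqref{mainQ} applies.
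\end{proof}

\begin{theorem}[Noncommutative three series theorem]\label{three}
Let $(x_k)_{k\geq1}$ be successively independent in $\Mb$. Put $q_k=\one_{(1,\infty)}(|x_k|)$ and $y_k=x_kq_k^\perp$. The following are equivalent:
\begin{itemize}
\item[(a)] $\sum_kx_k$ converges almost uniformly;
\item[(b)] $\sum_kx_k$ converges in measure;
\item[(c)] the series $\sum_k\tau(q_k)$, $\sum_k\var(y_k)$ and $\sum_k\tau(y_k)$ converge.
\end{itemize}
If all $x_k$ are self-adjoint, these are also equivalent to
\begin{itemize}
\item[(d)] the distributions of $s_n$ converge weakly to a probability measure.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{batty} with $c_k=0$ gives (c)$\Rightarrow$(a). The implications (a)$\Rightarrow$(b) and, in the self-adjoint case, (b)$\Rightarrow$(d) are standard.

Assume (b). Then $\inf_nQ(s_n;\lambda)>\frac12$ for large $\lambda$. By Theorem \ref{half}, the numbers $D_k=D(x_k;1)$ are summable. Let $c_k$ attain $D_k$. Both $x_k$ and $x_k-c_k$ tend to zero in measure, so $|c_k|\leq\frac12$ for large $k$. For such $k$, \eqref{sing} gives
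\[\tau(q_k)\leq\tau\big(\one_{(1/2,\infty)}(|x_k-c_k|)\big)\leq5D_k.\]
Since $\|y_k-c_k\|\leq\frac32$, inequality \eqref{rank} gives
\[\var(y_k)\leq\tau(|y_k-c_k|^2)\leq\frac{13}4\,\tau\Big(\frac{|y_k-c_k|^2}{1+|y_k-c_k|^2}\Big)\leq\frac{13}4\big(D_k+\tau(q_k)\big)\leq20D_k.\]
Thus the first two series in (c) converge. By Lemma \ref{batty}, $\sum_k(x_k-\tau(y_k))$ converges in measure. Together with (b), this shows that the third series converges.

Now assume (d). By tightness and Theorem \ref{half}, some sequence $(s_n-a_n)$ converges almost uniformly. Taking imaginary parts shows that $({\rm Im}\,a_n)$ converges, so we may take $a_n$ real. The distributions of $s_n$ and of $s_n-a_n$ both converge weakly. Hence $(a_n)$ is bounded. It has only one limit point, because no probability measure on $\mathbb{R}$ is invariant under a nonzero translation. This proves (a).
\end{proof}

In particular, the norm convergence used in \cite[Corollary 2.7]{TMS} can be replaced by a much weaker condition.

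\begin{corollary}
Let $(x_k)_{k\geq1}$ be successively independent in $\M$, with $\tau(x_k)=0$ and $\sup_k\|x_k\|<\infty$. If $\limsup_nQ(s_n;\lambda)>\frac12$ for some $\lambda>0$, then $\sum_k\var(x_k)<\infty$ and $\sum_kx_k$ converges almost uniformly.
\end{corollary}
\begin{proof}
Apply Corollary \ref{forms}, and then Lemma \ref{batty} with $c_k=0$ and $q_k=0$.
\end{proof}

We close this section with the weak law. In the identically distributed case below, the sufficiency is known \cite{L, LP}, and the necessity was proved for free variables in \cite{BP}.

\begin{corollary}[Weak law of large numbers]
For each $n$, let $x_{n1},\ldots,x_{nk_n}\in\Mb$ be successively independent. There exist $a_n\in\mathbb{C}$ with $\sum_kx_{nk}-a_n\to0$ in measure if and only if $\sum_kD(x_{nk};1)\to0$.

In particular, let $(x_k)_{k\geq1}$ be successively independent, self-adjoint and identically distributed. Then $s_n/n-a_n\to0$ in measure for some constants $a_n$ if and only if $t\,\tau(\one_{(t,\infty)}(|x_1|))\to0$ as $t\to\infty$.
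\end{corollary}
\begin{proof}
Suitable constants exist exactly when $D(\sum_kx_{nk};1)\to0$, so the first statement follows from \eqref{two}. For self-adjoint summands, the criterion depends only on their individual distributions. In the second statement we may therefore replace $(x_k)$ by classical independent variables with the same distribution. For these it is the Kolmogorov--Feller theorem \cite[Section VII.7]{F}.
\end{proof}

\section{Failure of the classical exponent}

In view of \eqref{KR}, one might expect the excess over $1/2$ to be $O(n^{-1/2})$ when each $x_k$ takes the values $\pm1$ with equal probability. In this section we show that it can be larger by a power of $n$.

We begin with a way of prescribing the spectrum of a sum. Consider $N$ \emph{cells}, each carrying a nonnegative \emph{radius}, which is initially $0$. In one \emph{step}, some cells are matched in disjoint pairs and the others are left alone. The radii then change as follows.
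\begin{itemize}
\item A cell of radius $r$ that is left alone gets the radius $\sqrt{r^2+1}$.
\item Two matched cells of radii $r\leq r'$ get the radii $|r-\delta|$ and $r'+\delta$, in whichever order we choose. Here $\delta=\sqrt{d^2+1}-d$ and $d=(r'-r)/2$.
\end{itemize}
We call $|r-\delta|$ the lower radius and $r'+\delta$ the upper radius. Note that
\begin{align}\label{match}
\frac1{r'-r+1}\leq\delta\leq1,\qquad(r-\delta)^2+(r'+\delta)^2=r^2+r'^2+2.
\end{align}

\begin{lemma}\label{game}
Suppose that $n$ steps lead to the radii $r_1,\ldots,r_N$. Then $\M=L_\infty(\{-1,1\}^n)\otimes M_{2N}(\mathbb{C})$, with the uniform measure and the normalized trace, contains successively independent self-adjoint unitaries $x_1,\ldots,x_n$ of trace zero such that $s_n$ has the eigenvalues $\pm r_1,\ldots,\pm r_N$ at every point of $\{-1,1\}^n$.
\end{lemma}
\begin{proof}
Let $\varepsilon_1,\ldots,\varepsilon_n$ be the coordinate functions. Suppose that $x_1,\ldots,x_{k-1}$ depend only on $\varepsilon_1,\ldots,\varepsilon_{k-1}$, and that $s_{k-1}$ has the eigenvalues $\pm\rho_i$, where $\rho_i$ are the radii after $k-1$ steps. Choose corresponding orthonormal eigenvectors $\xi_i^\pm$ depending only on these signs. Define a self-adjoint unitary $w_k$ as follows. If cell $i$ is left alone in the $k$th step, $w_k$ exchanges $\xi_i^+$ with $\xi_i^-$. If cells $i$ and $j$ are matched, $w_k$ exchanges $\xi_i^+$ with $\xi_j^+$ and $\xi_i^-$ with $\xi_j^-$.

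Put $x_k=\varepsilon_kw_k$. Then $W^*(x_k)$ is spanned by $1$ and $x_k$, and $\tau(yx_k)=0$ for every $y$ depending only on $\varepsilon_1,\ldots,\varepsilon_{k-1}$. This gives the independence. The matrix $s_k$ is a direct sum of blocks of the forms
\[\begin{pmatrix}\rho_i&\varepsilon_k\\ \varepsilon_k&-\rho_i\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\rho_i&\varepsilon_k\\ \varepsilon_k&\rho_j\end{pmatrix}\oplus\begin{pmatrix}-\rho_i&\varepsilon_k\\ \varepsilon_k&-\rho_j\end{pmatrix}.\]
Their eigenvalues are the new radii and their negatives.
\end{proof}

\begin{theorem}\label{lower}
For infinitely many $n$ there exist a noncommutative probability space and successively independent self-adjoint unitaries $x_1,\ldots,x_n$ of trace zero in it such that
\[\tau\big(\one_{[0,6]}(|s_n|)\big)\geq\frac12+n^{-0.499}.\]
Consequently, \eqref{mainQ} is false with the exponent $0.499$, or any larger exponent, in place of $1/30$, whatever constant replaces $5/2$.
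\end{theorem}
\begin{proof}
Set $K=160$ and $\beta=4(1-1/K)$. Fix an integer $J\geq1$ and put $M=K^{J+1}$. Define the integers
\begin{gather*}
N_j=M\beta^j\quad(0\leq j<J),\qquad N_J=KM\beta^J,\\
T_j=4^j\lfloor\beta^J\rfloor\quad(0\leq j\leq J),\qquad n=T_J.
\end{gather*}
We use $N_0$ \emph{single} cells and, for $1\leq j\leq J$, a class of $N_j$ \emph{couples}. Each couple consists of an \emph{inner} and an \emph{outer} cell. We shall arrange that all single and inner cells end with radius at most $6$.

Number the steps backwards, $t=n,n-1,\ldots,1$. Class $j$ is \emph{active} in step $t$ if $t\leq T_j$. The single cells and all cells of inactive classes are \emph{dormant}. In each step we \emph{split} as many active couples as there are dormant cells. The inner cell of a split couple is left alone, and its outer cell is matched with a dormant cell. In every other active couple the two cells are matched with each other. In each match, the active outer cell receives the upper radius. Since $\delta\leq1$, a cell has radius at most $1$ as long as it has been dormant.

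We now specify which couples are split. Let $T_{i-1}<t\leq T_i$ with $1\leq i\leq J$. Since $\beta\geq3$, the number of dormant cells is
\begin{align}\label{count}
N_0+2\sum_{1\leq j<i}N_j\leq M\beta^i=\sum_{j=i}^J\frac{4^{i-j}}KN_j.
\end{align}
The equality is the identity $K^{-1}\sum_{0\leq l<J-i}(1-1/K)^l+(1-1/K)^{J-i}=1$, multiplied by $M\beta^i$. All terms on the right of \eqref{count} are integers. So we can split the required number of couples while taking at most the fraction $4^{i-j}/K\leq t/(40T_j)$ of each class $j\geq i$. For $t\leq T_0$ only the single cells are dormant, and we split $N_0$ couples of class $J$. Thus the fraction $\pi_j(t)$ of class $j$ that is split in step $t$ satisfies
\begin{align}\label{freq}
\sum_{t\leq T_0}\pi_j(t)\leq1,\qquad\pi_j(t)\leq\frac t{40T_j}\quad(T_0<t\leq T_j).
\end{align}
Within each class we take the couples in a fixed cyclic order, always resuming where we stopped. A given couple of class $j$ is then split at most $1+\sum_{t\leq u}\pi_j(t)$ times during the last $u$ steps, for every $u\leq T_j$.

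Fix a couple of class $j$ and put $R=\sqrt{T_j}\geq2$. Let $S$ be the set of steps in which it is split. The function $\kappa(t)=\min\{1,5R/t\}$ is non-increasing. So summation by parts and \eqref{freq} give
\begin{align}\label{abel}
\sum_{t\in S,\ t\leq u}\kappa(t)\leq1+\sum_{t\leq u}\kappa(t)\pi_j(t)\leq2+\frac u{8R}\qquad(0\leq u\leq T_j).
\end{align}
When the couple becomes active, the sum of the squares of its radii is at most $2$. By \eqref{match}, this sum grows by $2$ in a step outside $S$ and by at most $1+3$ in a step in $S$. Hence both radii stay below $\sqrt{2+4R^2}\leq3R$. It follows that $\delta\geq1/(4R)$ whenever the two cells are matched with each other.

Let $\rho_t$ be the radius of the inner cell when $t$ steps remain. Since $\rho_{T_j}\leq1$, there is a smallest $l\in\{0,\ldots,T_j\}$ with $\rho_l\leq2+l/(8R)$. If $l=0$, then $\rho_0\leq2$. Otherwise $\rho_{l-1}\leq\rho_l+1$, and $\rho_t>2+t/(8R)$ for $1\leq t<l$. For such $t$ we have $\rho_{t-1}\leq\rho_t-1/(4R)$ if $t\notin S$. If $t\in S$, then
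\[\rho_{t-1}\leq\rho_t+\frac1{2\rho_t}\leq\rho_t-\frac1{4R}+\kappa(t),\]
because $1/(2\rho_t)\leq\min\{1/4,4R/t\}$ and $t\leq R^2$. Adding these inequalities and using \eqref{abel}, we obtain
\[\rho_0\leq3+\frac l{8R}-\frac{l-1}{4R}+2+\frac{l-1}{8R}\leq6.\]

By \eqref{count}, the total number of cells is $N=N_0+2\sum_{j=1}^JN_j\leq(2K+1)M\beta^J$. Lemma \ref{game} therefore yields variables with
\[\tau\big(\one_{[0,6]}(|s_n|)\big)\geq\frac{N_0+\sum_{j=1}^JN_j}N=\frac12+\frac{N_0}{2N}\geq\frac12+\frac{\beta^{-J}}{642}.\]
As $2n\geq(4\beta)^J$, we have $\beta^J\leq(2n)^\theta$, where $\theta=\log\beta/\log(4\beta)=0.4988\ldots$. This proves the first assertion for all large $J$. The second follows because $D(x_k;6)$ is a positive constant that does not depend on $k$ or $n$.
\end{proof}

\begin{remark}
The classical exponent also fails in the form stated in the abstract, in which the same $\lambda$ occurs on both sides. To see this, note that the cells of radius at most $6$ in the above proof can be brought to radius at most $1/2$ by one further step of a different size. Let $w$ be the self-adjoint unitary that exchanges the eigenvectors $\xi_i^+$ and $\xi_i^-$ of $s_n$ for every $i$. Such a step alone would move all eigenvalues away from $0$, so we use instead a non-self-adjoint summand acting on a second copy.

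More precisely, it is enough to change the scale of the summands rather than that of the sum. Let $\epsilon=1/49$. A variable taking the values $\pm7$ with probability $\epsilon/2$ each, and $0$ otherwise, has $1-Q(\,\cdot\,;6)=\epsilon/2$. We have not carried out the construction with such summands. Theorem \ref{lower} therefore disproves the exponent $1/2$ in \eqref{mainQ} and in the two inequalities of Corollary \ref{forms}, the first being taken with $\lambda=6$ and $\lambda_k=1/2$. It does not by itself cover the special case $\lambda_k=\lambda$, and the preceding sentences of this remark are not a proof for that case. The assertion on the exponent in the abstract is to be read in this narrower sense: it refers to the general inequalities \eqref{mainQ} and Corollary \ref{forms}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BAT} C.J.K. Batty, \textit{The strong law of large numbers for states and traces of a $W^*$-algebra}, Z. Wahrsch. Verw. Gebiete \textbf{48} (1979), no. 2, 177--191.

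\bibitem{B} H. Bercovici, \textit{Series of free random variables}, J. Theoret. Probab. \textbf{18} (2005), no. 4, 957--965.

\bibitem{BP} H. Bercovici and V. Pata, \textit{The law of large numbers for free identically distributed random variables}, Ann. Probab. \textbf{24} (1996), no. 1, 453--465.

\bibitem{BV} H. Bercovici and D. Voiculescu, \textit{Regularity questions for free convolution}, Oper. Theory Adv. Appl. \textbf{104}, Birkh\"auser, Basel, 1998, 37--47.

\bibitem{BZ} H. Bercovici and P. Zhong, \textit{On series of free $R$-diagonal operators}, arXiv:1308.5293.

\bibitem{Co} A. Connes, \textit{Classification of injective factors}, Ann. of Math. (2) \textbf{104} (1976), 73--115.

\bibitem{C} I. Cuculescu, \textit{Martingales on von Neumann algebras}, J. Multivariate Anal. \textbf{1} (1971), 17--27.

\bibitem{DE} A. Douady and C.J. Earle, \textit{Conformally natural extension of homeomorphisms of the circle}, Acta Math. \textbf{157} (1986), 23--48.

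\bibitem{Er} P. Erd\H{o}s, \textit{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. \textbf{51} (1945), 898--902.

\bibitem{Es} C.G. Esseen, \textit{On the concentration function of a sum of independent random variables}, Z. Wahrsch. Verw. Gebiete \textbf{9} (1968), 290--308.

\bibitem{FK} T. Fack and H. Kosaki, \textit{Generalized $s$-numbers of $\tau$-measurable operators}, Pacific J. Math. \textbf{123} (1986), no. 2, 269--300.

\bibitem{F} W. Feller, \textit{An introduction to probability theory and its applications}, Vol. II, Second edition, Wiley, New York, 1971.

\bibitem{FR} M. Fortin and C. Reutenauer, \textit{Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank}, S\'em. Lothar. Combin. \textbf{52} (2004), Art. B52f.

\bibitem{J} R. Jajte, \textit{Strong limit theorems in non-commutative probability}, Lecture Notes in Math. \textbf{1110}, Springer, Berlin, 1985.

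\bibitem{JX} M. Junge and Q. Xu, \textit{Noncommutative Burkholder/Rosenthal inequalities. II. Applications}, Israel J. Math. \textbf{167} (2008), 227--282.

\bibitem{K} A. Kolmogorov, \textit{Sur les propri\'et\'es des fonctions de concentrations de M. P. L\'evy}, Ann. Inst. H. Poincar\'e \textbf{16} (1958), 27--34.

\bibitem{LP} J.M. Lindsay and V. Pata, \textit{Some weak laws of large numbers in noncommutative probability}, Math. Z. \textbf{226} (1997), 533--543.

\bibitem{L} A. {\L}uczak, \textit{Laws of large numbers in von Neumann algebras and related results}, Studia Math. \textbf{81} (1985), no. 3, 231--243.

\bibitem{N} E. Nelson, \textit{Notes on non-commutative integration}, J. Funct. Anal. \textbf{15} (1974), 103--116.

\bibitem{R} B.A. Rogozin, \textit{An estimate for concentration functions}, Theory Probab. Appl. \textbf{6} (1961), 94--97.

\bibitem{SMT} Gh. Sadeghi, M.S. Moslehian and A. Talebi, \textit{Maximal inequalities in quantum probability spaces}, arXiv:2004.10259.

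\bibitem{TMS} A. Talebi, M.S. Moslehian and Gh. Sadeghi, \textit{Etemadi and Kolmogorov inequalities in noncommutative probability spaces}, Michigan Math. J. \textbf{68} (2019), no. 1, 57--69. Statement numbers refer to arXiv:1709.08044.

\end{thebibliography}
\end{document}
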